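# Sharp minimum energy for regional boundary control of time fractional diffusion with designed actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the energy needed to steer the final trace of a Riemann–Liouville diffusion system of order $\alpha\in(0,1]$ on a boundary region by $p$ actuators with profiles in $H^1$. The domain and coefficients are smooth, the boundary condition is of Neumann type, and the dimension is at least two. For $\alpha>2/5$, every suite of actuators needs energy at least $\exp((\sigma-o(1))\sqrt k)$ to reach some unit target in the span of $k$ boundary modes, where
$$\sigma=\pi\sqrt{\frac{(2-\alpha)(5\alpha-2)}{\alpha p}}.$$
We construct one suite, independent of $k$ and supported near the region, that reaches all these targets exactly and attains the constant $\sigma$. For $\alpha<2/5$, a suitable single actuator reaches them with arbitrarily small energy. We deduce the regularity threshold for solvability of the minimum energy problem with optimal actuators when $\alpha>1/2$, and the optimal logarithmic cost of approximate control on smooth regions when $\alpha>2/5$.

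## 1. Introduction

A distributed system is usually driven by a few actuators, and often only part of its state is of interest. Regional control theory addresses this situation [1]. The case of a target on a piece $\Gamma$ of the boundary was studied for parabolic systems by Zerrik, Boutoulout and El Jai [2].

Ge, Chen and Kou [3] carried this problem over to time fractional equations, which model subdiffusion [4]. They state a rank condition for approximate controllability on $\Gamma$ [3, Theorem 3.1]. Their main result [3, Theorem 4.1] asserts that approximate controllability makes the minimum energy problem solvable for every target in $H^{1/2}(\Gamma)$, and gives the solution through the inverse of a Gramian. That assertion needs a coercivity estimate which approximate controllability does not provide (see Remark 5.1). It therefore remains to decide which targets finitely many actuators can reach, and at what energy. Related work treats constrained targets [5], boundary inputs [6] and obstructions to null controllability [7].

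The closest quantitative results known to us concern $\alpha=1$. Grubišić and Kressner [8], Opmeer [9] and Stillfjord [10] bound the $k$th Gramian eigenvalue of analytic systems with finitely many inputs by $Ce^{-c\sqrt k}$. Such estimates give lower bounds for the energy, but do not produce controls for prescribed targets. Lazar and Zuazua [11] give upper and lower eigenvalue bounds for the Gramian of the heat equation. Actuator design has been studied by Privat, Trélat and Zuazua [12] for a randomized parabolic criterion, and by Trélat and Zuazua [13] for the worst-case energy in finite dimensions.

Here we consider smooth Neumann problems in dimension $n\ge2$, with $p$ actuators in $H^1(\Omega)$, the state space of [3]. We obtain:

- For $\alpha>2/5$, the least possible growth of the energy on $k$ boundary modes is $\exp((\sigma+o(1))\sqrt k)$. It is attained by a fixed suite supported in any given neighbourhood of $\overline\Gamma$. The constant $\sigma$ depends only on $\alpha$ and $p$.
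- For $\alpha=2/5$ the growth can be made $\exp(o(\sqrt k))$ or slower. For $\alpha<2/5$ the infimum of the energy can be made zero.
- The same constant determines the threshold for exact reachability ($\alpha>1/2$) and the optimal cost of approximating Sobolev targets ($\alpha>2/5$, smooth $\Gamma$).

The lower bounds hold for all $H^1$ actuators, while the upper bounds concern the actuators we construct.

Section 2 fixes the setting and gives an example. Section 3 constructs the actuators. The main result, Theorem 4.1, is proved in Section 4, and Section 5 applies it to exact and approximate target control.

## 2. Regional boundary controllability and control energy

### 2.1. Problem statement

Let $\Omega\subset\mathbf R^n$, $n\ge2$, be a bounded domain with $C^\infty$ boundary. Let $\Gamma\subseteq\partial\Omega$ be nonempty and relatively open. Let $D$ be a relatively open subset of $\overline\Omega$ containing $\overline\Gamma$. States and controls are real valued. Put
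$$Az=\operatorname{div}(a\nabla z)-qz,\qquad a\nabla z\cdot\mathbf n=0\ \text{ on }\partial\Omega,$$
where $a$ and $q$ are smooth on $\overline\Omega$, the matrix $a$ is symmetric and positive definite, and $q\ge0$. A homogeneous Dirichlet condition would make every trace zero.

The operator $L=-A$ is nonnegative and self-adjoint in $L^2(\Omega)$, with discrete spectrum. We equip $Z=H^1(\Omega)$ with the norm $\|(1+L)^{1/2}\cdot\|_{L^2}$. By elliptic regularity, the trace operator $\gamma$ satisfies
$$\|\gamma h\|_{H^{s-1/2}(\partial\Omega)}\le C_s\|(1+L)^{s/2}h\|_{L^2(\Omega)},\qquad s>1/2.\tag{2.1}$$

For $b>0$, $\alpha\in(0,1]$ and a suite of actuators $g=(g_1,\dots,g_p)\in Z^p$, consider
$$ {}_0D_t^\alpha z=Az+\sum_{i=1}^pg_iu_i(t)\quad(0<t<b),\qquad \lim_{t\to0^+}{}_0I_t^{1-\alpha}z=z_0\in Z.\tag{2.2}$$
Here ${}_0D_t^\alpha$ and ${}_0I_t^{1-\alpha}$ are the Riemann–Liouville derivative and integral. Write $\Gamma_E$ for Euler's function and set
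$$E(x)=E_{\alpha,\alpha}(-x)=\sum_{k\ge0}\frac{(-x)^k}{\Gamma_E(\alpha k+\alpha)},\qquad f_v(\lambda)=\int_0^bt^{\alpha-1}E(\lambda t^\alpha)v(t)\,dt.$$
The mild solution of (2.2) has final value
$$z(b,u)=b^{\alpha-1}E(b^\alpha L)z_0+\sum_{i=1}^pf_{v_i}(L)g_i,\qquad v_i(t)=u_i(b-t).$$
This belongs to $Z$ for every control in
$$\mathcal U=\Big\{u\in L^2(0,b;\mathbf R^p):\int_0^b(b-t)^{\alpha-1}|u(t)|\,dt<\infty\Big\}.$$
The space $\mathcal U$ contains all bounded controls, and equals $L^2(0,b;\mathbf R^p)$ when $\alpha>1/2$.

Let $p_\Gamma$ denote restriction to $\Gamma$, and define
$$T_gu=p_\Gamma\gamma\sum_{i=1}^pf_{v_i}(L)g_i .$$
Reaching $z_b$ on $\Gamma$ means $T_gu=y$, where $y=z_b-p_\Gamma\gamma z(b,0)$. The minimum energy problem of [3] is thus
$$J_g(y)=\inf\Big\{J(u)=\int_0^b|u(t)|^2dt:\ u\in\mathcal U,\ T_gu=y\Big\},\qquad\inf\emptyset=\infty.\tag{2.3}$$

### 2.2. Definitions

**Definition 2.1.** The suite $g$ is *$\Gamma$-strategic* if $T_g\mathcal U$ is dense in $H^{1/2}(\Gamma)$, the space of restrictions of $H^{1/2}(\partial\Omega)$.

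**Definition 2.2.** A *mode system* is an orthonormal sequence $(e_m)_{m\ge1}$ in $L^2(\Gamma)$ with extensions $\tilde e_m\in C^\infty(\partial\Omega)$ such that $\|\tilde e_m\|_{H^k(\partial\Omega)}\le C_km^{C_k}$ for every $k$. The energy on $k$ modes is
$$\mathcal J_k(g)=\sup\{J_g(y):y\in\operatorname{span}(e_1,\dots,e_k),\ \|y\|_{L^2(\Gamma)}=1\}.$$

If $\Gamma=\partial\Omega$ or $\Gamma$ has smooth boundary, the Neumann eigenfunctions of the Laplace–Beltrami operator on $\Gamma$, ordered by eigenvalue, form a mode system. This follows from Weyl's law, elliptic regularity and Sobolev extension.

Three constants are used throughout, the last one only for $\alpha\ge2/5$:
$$\theta=\pi\Big(1-\frac\alpha2\Big),\qquad\kappa=\frac54-\frac1{2\alpha},\qquad\sigma=2\sqrt{\frac{2\pi\theta\kappa}p}=\pi\sqrt{\frac{(2-\alpha)(5\alpha-2)}{\alpha p}}.\tag{2.4}$$

### 2.3. An example

Let $\Omega$ be the unit ball of $\mathbf R^3$, $A=\Delta-1$ and $\Gamma=\partial\Omega$, and let $(e_m)$ be the spherical harmonics. Radial actuators produce only constant traces, so for them $\mathcal J_k=\infty$ when $k\ge2$. The eigenvalues of $A$ have unbounded multiplicities, so no finite suite satisfies the rank condition of [3, Theorem 3.1]. Nevertheless, Corollary 3.1 below gives a single $\Gamma$-strategic actuator that reaches every spherical harmonic exactly.

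We shall use two classical facts.

**Lemma 2.1** ([14, Theorems 1.4 and 1.6], [15, Section 1.8]).

1. If $0<\theta'<\theta$, then $|E(z)|\le C(1+|z|)^{-1}$ for $|\arg z|\le\theta'$.
2. There are constants $c_i$ such that $|E(x)-\sum_{i=1}^Qc_ix^{-i}|\le C_Qx^{-Q-1}$ for all $x>0$ and all integers $Q\ge1$.
3. For $0<\operatorname{Re}s<1$,
$$\int_0^\infty x^{s-1}E(x)\,dx=\frac{\pi}{\sin(\pi s)\,\Gamma_E(\alpha(1-s))}.$$

**Lemma 2.2** ([16, Chapter VI, Section 3.2]). There is a continuous real function $S$ on $[1,\infty)$, decreasing faster than every power, with $\int_1^\infty S=1$ and $\int_1^\infty x^kS(x)\,dx=0$ for all integers $k\ge1$.

We extend $S$ by zero to $x<1$.

## 3. Construction of regional strategic actuators

In this section $p=1$ and $\alpha\in(0,1]$. We build controls and spatial profiles that are almost biorthogonal, in the spirit of the moment method [17], and then remove the errors. Both families are localized in the variable $w=\log\lambda$.

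### 3.1. Spectral windows

An *index* is a pair of integers $N=(j,l)$ with $j\ge j_*$ and $1\le l\le j^8$. The large integer $j_*$ will be increased finitely many times. Put
$$w_j=j^4,\qquad\Lambda_j=e^{w_j},\qquad\Theta_j=e^{j^{7/2}}.$$
Then $\Lambda_{2j}=\Lambda_j^{16}$ and $\Theta_j=\Lambda_j^{o(1)}$. Also $e^{Cj^3}=o(\Theta_j)$ for every $C$, so $\Theta_j$ dominates all fixed powers of $j$ and of $\Lambda_{j+1}/\Lambda_j$.

Constants never depend on the indices. We write $O(\Lambda_j^{-\infty})$ for a quantity bounded by $C_Q\Lambda_j^{-Q}$ for every $Q$, uniformly in all other indices.

Let $I_j=[w_j+j^{5/2},\,w_{j+1}-j^{5/2}]$. Its length satisfies $\ell_j\sim4j^3$ and $\ell_j\ge2j^3$. Set
$$\omega_N=\frac{\pi l}{\ell_j}\le2j^5,\qquad c_N(w)=\cos\big(\omega_N(w-\min I_j)\big),\qquad W_j(w)=\frac1{\sqrt\pi}\int_{w_j}^{w_{j+1}}e^{-(w-w')^2}dw'.$$
Fix an even function $0\le\varrho\in C_c^\infty(-1,1)$ of integral one, and let $\vartheta(\xi)=\int\varrho(t)\cos(t\xi)\,dt$. This is a Schwartz function with $|\vartheta|\le1$, and $\vartheta>1/2$ on $[0,1]$. Define
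$$\varphi_N=W_jc_N,\qquad\Phi_N(\lambda)=\varphi_N(\log\lambda),\qquad\psi_N(w)=\frac2{\ell_j}\,\frac{(1_{I_j}*\varrho)(w)\,c_N(w)}{\vartheta(e^{w/2}/\Lambda_j)}.$$
Here $\Phi_N(0)=0$, and $\psi_N=0$ outside $I_j+[-1,1]\subset[w_j,w_{j+1}]$. Direct differentiation gives
$$|\varphi_N^{(k)}(w)|\le C_kj^{5k}e^{-\frac12\operatorname{dist}(w,[w_j,w_{j+1}])^2},\qquad|\psi_N^{(k)}|\le C_kj^{5k},\qquad\|\psi_N\|_{L^1}\le4.\tag{3.1}$$

For any two indices $N=(j,l)$ and $N'=(j',l')$,
$$\int\varphi_N(w)\,\vartheta(e^{w/2}/\Lambda_{j'})\,\psi_{N'}(w)\,dw=\delta_{NN'}+O(e^{-j^5/4}).\tag{3.2}$$
Indeed, the support of $\psi_{N'}$ is at distance at least $j^{5/2}/2$ from $w_j$ and $w_{j+1}$. Hence $|W_j-\delta_{jj'}|\le e^{-j^5/4}$ there, which settles the case $j'\ne j$. For $j'=j$, use the product formula for cosines and the identity, valid for integers $m$,
$$\int(1_{I_j}*\varrho)(w)\cos\frac{\pi m(w-\min I_j)}{\ell_j}\,dw=\vartheta\Big(\frac{\pi m}{\ell_j}\Big)\int_0^{\ell_j}\cos\frac{\pi mx}{\ell_j}\,dx=\ell_j\delta_{m0}.$$

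### 3.2. The controls

**Lemma 3.1.** There are real functions $v_N$ on $(0,b)$ such that
$$\|v_N\|_{L^\infty}\le C\Theta_j\Lambda_je^{\theta\omega_N},\qquad\|v_N\|_{L^2}\le C\Theta_j\Lambda_j^{1-\frac1{2\alpha}}e^{\theta\omega_N},\tag{3.3}$$
and, for every $Q$,
$$\sup_{\lambda\ge0}\,(1+\lambda)^Q|f_{v_N}(\lambda)-\Phi_N(\lambda)|=e^{\theta\omega_N}O(\Lambda_j^{-\infty}).\tag{3.4}$$

**Proof.** We first work on $(0,\infty)$. We have $\int W_j(w)e^{sw}dw=e^{s^2/4}\int_{w_j}^{w_{j+1}}e^{sw}dw$. Hence the entire function $\tilde\varphi(s)=\int\varphi_N(w)e^{sw}dw$ satisfies
$$|\tilde\varphi(s_0+\mathrm i\tau)|\le Ce^{Cj^3}\Lambda_j^{s_0}e^{-(|\tau|-\omega_N)^2/4}.$$
The function $m(s)=\frac\alpha\pi\sin(\pi s)\Gamma_E(\alpha(1-s))$ is holomorphic for $\operatorname{Re}s<2$. By Stirling's formula, $|m(s_0+\mathrm i\tau)|\le C(1+|\tau|)^Ce^{\theta|\tau|}$. Both estimates are locally uniform in $s_0$. Therefore
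$$V(t)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=s_0}\tilde\varphi(s)\,m(s)\,t^{\alpha(s-1)}ds$$
does not depend on $s_0\le1$, and it is real by conjugation symmetry. The choices $s_0=1$ and $s_0=1-Q$ give
$$|V(t)|\le C_Q\Theta_j\Lambda_je^{\theta\omega_N}(1+\Lambda_jt^\alpha)^{-Q}.\tag{3.5}$$
In particular $V$ obeys the bounds (3.3).

Take $s_0=1/2$. Lemma 2.1(3) gives $\int_0^\infty t^{\alpha s-1}E(\lambda t^\alpha)dt=\lambda^{-s}/m(s)$. By Fubini's theorem and Fourier inversion,
$$\int_0^\infty t^{\alpha-1}E(\lambda t^\alpha)V(t)\,dt=\Phi_N(\lambda)$$
for $\lambda>0$, and by continuity also for $\lambda=0$.

It remains to move the tail of $V$ into $(0,b)$. By (3.5),
$$\epsilon:=\int_b^\infty t^{\alpha-1}|V|\,dt=e^{\theta\omega_N}O(\Lambda_j^{-\infty}).$$
For $0<t<b$ put
$$\tilde V(t)=\alpha\,(b/t)^\alpha\int_b^\infty S\big((b/t)^\alpha-(b/t')^\alpha\big)V(t')\,\frac{dt'}{t'},\qquad v_N=V+\tilde V .$$
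The decay of $S$ gives $|\tilde V(t)|\le C_Q\epsilon\,t^Q$ for every $Q$, so (3.3) holds. Substituting $x=(b/t)^\alpha$ and using $\int x^kS(x-x')dx=(x')^k$, we find
$$\int_0^bt^{-1-\alpha k}\,\tilde V\,dt=\int_b^\infty t^{-1-\alpha k}\,V\,dt,\qquad k=0,1,2,\dots\tag{3.6}$$
Now
$$f_{v_N}(\lambda)-\Phi_N(\lambda)=\int_0^bt^{\alpha-1}E(\lambda t^\alpha)\tilde V\,dt-\int_b^\infty t^{\alpha-1}E(\lambda t^\alpha)V\,dt.$$
This is $O(\epsilon)$ for all $\lambda\ge0$. For $\lambda\ge1$, insert the expansion of Lemma 2.1(2). Its terms cancel by (3.6), and the remainder is at most $C_Q\epsilon\lambda^{-Q-1}$. This proves (3.4). ∎

### 3.3. The spatial profiles

For integers $k\ge0$ write $|y|_k^2=\sum_{i\le k}\|\nabla^iy\|^2_{L^2(\partial\Omega)}$, with covariant derivatives on $\partial\Omega$. By (3.1), $\sup_\lambda(1+\lambda)^{k/2}|\Phi_N(\lambda)|\le C_k\Lambda_j^k$. Hence (3.4) and (2.1) with $s=k+1$ give
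$$|\gamma f_{v_N}(L)h|_k\le C_k'\Lambda_j^ke^{\theta\omega_N}\|h\|_Z.\tag{3.7}$$
Choose $\zeta\in C^\infty(\partial\Omega)$ with $0\le\zeta\le1$, $\zeta=1$ on $\Gamma$ and $\operatorname{supp}\zeta\subset D$. The Leibniz rule gives $|\zeta y|_k\le|y|_k+C_k''|y|_{k-1}$ for $k\ge1$.

Let positive numbers $(C_k^0)_{k\ge0}$ be given; they will bound the targets. Choose $B_k\ge\max(1,C_k^0,C_k')$ with $B_k\ge C_k''B_{k-1}$ for $k\ge1$, and set
$$\|y\|_j=\sup_{k\ge0}\frac{|y|_k}{B_k\Lambda_j^{k/8}}.$$
Then $\|\zeta y\|_j\le2\|y\|_j$. Let $\mathcal Y_j$ be the Banach space of smooth functions supported in $\operatorname{supp}\zeta$ with $\|y\|_j<\infty$.

Let $d$ be the distance to $\partial\Omega$ in the metric $a^{-1}$. Near $\partial\Omega$ it is smooth and $a\nabla d\cdot\nabla d=1$. The flow of $a\nabla d$ identifies a collar with $\partial\Omega\times[0,d_0)$, and the Neumann condition becomes $\partial_dz=0$. Fix $0<t_0<d_0/3$ with $\operatorname{supp}\zeta\times[0,3t_0]\subset D$, and put
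$$H_N(t)=\int\psi_N(w)\cos(te^{w/2})\,dw.$$
The next lemma uses a progressing wave expansion, as in Lax [18].

**Lemma 3.2.** There are linear maps $X_N:\mathcal Y_j\to Z$ such that $X_Ny$ is supported in $\operatorname{supp}\zeta\times[0,3t_0]$ and
$$\|X_Ny\|_Z\le\Theta_j\Lambda_j^{1/4}\|y\|_j,\qquad\sup_{|t|\le t_0}\big|\gamma\cos(t\sqrt L)X_Ny-H_N(t)y\big|_0=O(\Lambda_j^{-\infty})\|y\|_j .$$

**Proof.** For $k\ge-1$ let
$$h_k(t)=\int\psi_N(w)e^{-kw/2}\cos(te^{w/2}-k\pi/2)\,dw .$$
Then $h_0=H_N$, $h_k'=h_{k-1}$, and $h_k$ has the parity of $k$. Substitute $\xi=e^{w/2}$ and apply Plancherel's theorem to the $Q$th derivative of $\xi^{-k-1}\psi_N(2\log\xi)$. By (3.1),
$$\|t^Qh_k\|_{L^2(\mathbf R)}\le C_{k,Q}\,e^{C_{k,Q}j^3}\Lambda_j^{-(k+Q)/2-1/4}.\tag{3.8}$$

Fix an odd integer $M$ and let $\mu=\operatorname{div}(a\nabla d)$. Define $\eta_0,\dots,\eta_M$ in the collar by the ordinary differential equations
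$$(2\partial_d+\mu)\eta_0=0,\qquad(2\partial_d+\mu)\eta_k=L\eta_{k-1},$$
where $L$ acts as a differential expression. At $d=0$ prescribe $\eta_0=y$, $\eta_k=0$ for even $k\ge2$, and $\eta_k=-\partial_d\eta_{k-1}$ for odd $k$. By induction, $\eta_k(\cdot,d)$ is obtained from $y$ by a differential operator on $\partial\Omega$ of order at most $2k$, depending smoothly on $d$. Thus it is supported in $\operatorname{supp}\zeta$, and
$$|\partial_d^i\eta_k(\cdot,d)|_m\le C_M\Lambda_j^{(2k+m)/8}\|y\|_j\qquad(i,m\le2,\ \ d\le3t_0).\tag{3.9}$$

Take a smooth cutoff $\chi(d)$, equal to one on $[0,2t_0]$ and zero for $d\ge3t_0$. Define
$$U(t)=\frac{\chi(d)}2\sum_{k=0}^M\big[h_k(d+t)+h_k(d-t)\big]\eta_k,\qquad X_Ny=U(0).$$
Then $\partial_tU(0)=0$. By parity and the prescribed boundary values,
$$\gamma U(t)=H_N(t)y,\qquad\partial_dU(t)|_{d=0}=\sum_{k\text{ even}}h_k(t)(\eta_{k+1}+\partial_d\eta_k)|_{d=0}=0.$$
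So $U(t)$ lies in the domain of $L$. By (3.8) and (3.9),
$$\|U(0)\|_Z\le C_Me^{C_Mj^3}\Lambda_j^{1/4}\|y\|_j.$$

For smooth $h$ and $\eta$,
$$(\partial_t^2+L)\big(h(d\pm t)\eta\big)=-h'(d\pm t)(2\partial_d+\mu)\eta+h(d\pm t)L\eta.$$
Hence $(\partial_t^2+L)U$ telescopes to
$$\tfrac12\chi\,[h_M(d+t)+h_M(d-t)]L\eta_M$$
plus terms containing derivatives of $\chi$. For $|t|\le t_0$, the latter involve the $h_k$ only at arguments of size at least $t_0$. Use (3.9), together with (3.8) for $Q=0$ in the displayed term and $Q=M+1$ in the others. This gives
$$\|(\partial_t^2+L)U(t)\|_{L^2(\Omega)}\le C_Me^{C_Mj^3}\Lambda_j^{-M/4}\|y\|_j,\qquad|t|\le t_0.$$
By Duhamel's formula, $\|U(t)-\cos(t\sqrt L)U(0)\|_Z$ obeys the same bound with a larger $C_M$. So does the $L^2$ norm of its trace.

Finally let $M=M_j$ tend to infinity so slowly that $C_{M_j}e^{C_{M_j}j^3}\le\Theta_j$ for $j\ge j_*$. Both assertions follow. ∎

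We now pass from waves to functions of $L$ by the method of Cheeger, Gromov and Taylor [19]. Set
$$G_N=\vartheta(\sqrt L/\Lambda_j)X_N=\int\varrho(t)\cos(t\sqrt L/\Lambda_j)X_N\,dt.$$
Then $\|G_Ny\|_Z\le\Theta_j\Lambda_j^{1/4}\|y\|_j$. By finite propagation speed, all $G_Ny$ are supported in one compact subset of $D$ once $j_*$ is large.

**Lemma 3.3.** For all indices $N=(j,l)$, $N'=(j',l')$ and all $y\in\mathcal Y_{j'}$,
$$\big|\gamma\Phi_N(L)G_{N'}y-\delta_{NN'}y\big|_0=O(\Lambda_j^{-\infty})\,\Theta_{j'}\Lambda_{j'}^{1/4}\|y\|_{j'}.$$

**Proof.** We have $\Phi_N(L)G_{N'}=F(\sqrt L)X_{N'}$, where $F(\xi)=\Phi_N(\xi^2)\vartheta(\xi/\Lambda_{j'})$ is an even Schwartz function.

Suppose first that $\Lambda_{j'}<\Lambda_j^{1/4}$, so that $N\ne N'$. For $|\xi|\le\Lambda_j^{3/8}$, (3.1) gives $|\Phi_N(\xi^2)|\le Ce^{-w_j^2/32}$. For larger $|\xi|$ we have $|\xi|/\Lambda_{j'}\ge\Lambda_j^{1/8}$. Hence $\sup|F|=O(\Lambda_j^{-\infty})$, which suffices.

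Now let $\Lambda_{j'}\ge\Lambda_j^{1/4}$. Each function $(\xi\partial_\xi)^k\vartheta$ is bounded, so (3.1) yields $\|F^{(k)}\|_{L^1}\le C_k\Theta_j\Lambda_j^{(1-k)/2}$. Therefore
$$|\hat F(t)|\le C_k\Theta_j\Lambda_j^{1/2}(1+\Lambda_j^{1/2}|t|)^{-k}.$$
Thus $\|\hat F\|_{L^1}\le C\Theta_j$ and $\int_{|t|>t_0}|\hat F|=O(\Lambda_j^{-\infty})$. Fourier inversion gives
$$\gamma F(\sqrt L)X_{N'}y-y\!\int\! F(e^{w/2})\psi_{N'}(w)\,dw=\frac1{2\pi}\int\hat F(t)\big[\gamma\cos(t\sqrt L)X_{N'}y-H_{N'}(t)y\big]dt.$$
For $|t|\le t_0$, Lemma 3.2 bounds the norm of the bracket by $O(\Lambda_{j'}^{-\infty})\|y\|_{j'}$, which is $O(\Lambda_j^{-\infty})\|y\|_{j'}$. For all $t$, that norm is at most $C\Theta_{j'}\Lambda_{j'}^{1/4}\|y\|_{j'}$. We conclude with (3.2). ∎

### 3.4. Exact steering with one actuator

**Theorem 3.1.** Let $\alpha\in(0,1]$ and let $(C_k^0)$ be positive numbers. There are an integer $j_0$ and nondecreasing integers $K_j\to\infty$, with $1\le K_j\le j/2$ for $j\ge j_0$, that have the following property.

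Call $N=(j,l)$ *principal* if $j\ge j_0$ and $l\le K_jj^7$. For each principal $N$ let $y_N^0\in C^\infty(\partial\Omega)$ satisfy $|y_N^0|_k\le C_k^0\Theta_j$ for all $k$. Then there are one actuator $g\in Z$, supported in $D$, and bounded controls $u_N^*$ such that
$$T_gu_N^*=p_\Gamma y_N^0,\qquad\|u_N^*\|_{L^2}\le C\,\Theta_j^4\,\Lambda_j^\kappa\,e^{\theta\omega_N}\tag{3.10}$$
for every principal $N$.

**Proof.** The error made at level $j$ will be supplied as a new target at level $2j$. As in Nash–Moser schemes, the growth of the scale compensates for the loss of derivatives.

*Step 1: the errors.* Let $\mathcal Y$ be the Banach space of families $\mathbf y=(y_N)$ with $y_N\in\mathcal Y_j$ and $\|\mathbf y\|_*=\sup_N\|y_N\|_j<\infty$. With $\beta_j=\Theta_j^2\Lambda_j^{1/4}$, define
$$g[\mathbf y]=\sum_N\beta_j^{-1}G_Ny_N,\qquad u_N(t)=\beta_jv_N(b-t),\qquad\mathcal E_N(\mathbf y)=\beta_j\gamma f_{v_N}(L)g[\mathbf y]-y_N.$$
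Since $\sum_jj^8/\Theta_j<\infty$, we have $\|g[\mathbf y]\|_Z\le C\|\mathbf y\|_*$, and $g[\mathbf y]$ is supported in $D$.

Replace $f_{v_N}$ by $\Phi_N$ using (3.4), and sum Lemma 3.3 over $N'$. This gives the first estimate below, and (3.7) gives the second, with $C$ independent of $k$:
$$|\mathcal E_N(\mathbf y)|_0=e^{\theta\omega_N}O(\Lambda_j^{-\infty})\|\mathbf y\|_*,\qquad|\mathcal E_N(\mathbf y)|_k\le CB_k\Lambda_j^{k+1}e^{\theta\omega_N}\|\mathbf y\|_* .$$

Fix $Q$ and recall that $\Lambda_{2j}^{k/8}=\Lambda_j^{2k}$. In the supremum defining $\|\mathcal E_N(\mathbf y)\|_{2j}$, the terms with $k>Q$ are at most $C\Lambda_j^{-Q}e^{\theta\omega_N}\|\mathbf y\|_*$. The finitely many other terms are $e^{\theta\omega_N}O(\Lambda_j^{-\infty})\|\mathbf y\|_*$, by the interpolation inequality $|y|_k\le C_k|y|_0^{1/2}|y|_{2k}^{1/2}$. So there are positive numbers $\delta_j=O(\Lambda_j^{-\infty})$ with
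$$\|\zeta\mathcal E_N(\mathbf y)\|_{2j}\le\delta_je^{\theta\omega_N}\|\mathbf y\|_*.\tag{3.11}$$

*Step 2: the parameters.* The numbers $r_i=-\log\delta_i/\log\Lambda_i$ tend to infinity. For large $j$ put
$$K_j=\min\Big\{\lfloor j/2\rfloor,\ \Big\lfloor\inf_{i\ge j/2}r_i/200\Big\rfloor\Big\},\qquad\varepsilon_j=\Lambda_j^{-150K_{2j}}.$$
Then $K_j$ is nondecreasing, $K_j\to\infty$ and $\delta_j\le\Lambda_j^{-200K_{2j}}$.

Call $N$ *active* if $j\ge j_0$ and $l\le2K_jj^7$. For such $N$ we have $\theta\omega_N\le(\pi^2/2+o(1))K_jw_j$. In view of (3.3), we may fix $j_0$ so large that $K_{j_0}\ge1$ and
$$e^{\theta\omega_N}\le\Lambda_j^{5K_j},\qquad\|u_N\|_{L^\infty}\le\Lambda_j^{7K_j}\qquad(N\text{ active}).\tag{3.12}$$
The map
$$N=(j,l)\longmapsto N^+=\big(2j,\ K_{2j}(2j)^7+l\big)$$
sends active indices injectively to active indices that are not principal.

*Step 3: the actuator.* Define an affine map $\Psi:\mathcal Y\to\mathcal Y$ by
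$$(\Psi\mathbf y)_N=\Theta_j^{-1}\zeta y_N^0\quad(N\text{ principal}),\qquad(\Psi\mathbf y)_{N^+}=-\varepsilon_j^{-1}\zeta\mathcal E_N(\mathbf y)\quad(N\text{ active}),$$
with all other entries zero. The principal entries have norm at most $2$. By (3.11) and (3.12), the Lipschitz constant of $\Psi$ is at most $\Lambda_{j_0}^{-45}<1$. Let $\mathbf y$ be its fixed point and let $g=g[\mathbf y]$. Since $\zeta=1$ on $\Gamma$,
$$T_gu_N=p_\Gamma(y_N-\varepsilon_jy_{N^+})\qquad(N\text{ active}).\tag{3.13}$$

*Step 4: the controls.* For principal $N$ put $N_0=N$ and $N_{i+1}=N_i^+$. Let $\varepsilon^{(0)}=1$ and $\varepsilon^{(i+1)}=\varepsilon^{(i)}\varepsilon_{2^ij}$, and set
$$u_N^*=\Theta_j\sum_{i\ge0}\varepsilon^{(i)}u_{N_i}.$$
For $i\ge1$, (3.12) gives
$$\varepsilon^{(i)}\|u_{N_i}\|_{L^\infty}\le\Lambda_{2^{i-1}j}^{(7\cdot16-150)K_{2^ij}}\le\Lambda_{2^{i-1}j}^{-38K_j}.$$
So the series converges uniformly, and its terms with $i\ge1$ contribute $O(\Lambda_j^{-\infty})$.

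The operator $T_g$ is continuous on $L^\infty(0,b)$, and $\varepsilon^{(i)}|y_{N_i}|_0\to0$. Hence (3.13) telescopes to $T_gu_N^*=\Theta_jp_\Gamma y_N=p_\Gamma y_N^0$. Finally, (3.3) gives $\|u_N\|_{L^2}\le C\Theta_j^3\Lambda_j^\kappa e^{\theta\omega_N}$, and (3.10) follows. ∎

**Corollary 3.1.** Let $\alpha\in(0,1]$ and let $(y_m)$ be any sequence in $C^\infty(\partial\Omega)$. There is a single $\Gamma$-strategic actuator $g\in Z$, supported in $D$, such that $J_g<\infty$ on the span of the $p_\Gamma y_m$. If $\alpha<2/5$, it can be chosen with $J_g=0$ on this span.

**Proof.** Enlarge the sequence so that it is dense in $H^{1/2}(\partial\Omega)$, and divide $y_m$ by $1+|y_m|_m$. Then $C_k^0=1+\sup_m|y_m|_k$ is finite for each $k$. Apply Theorem 3.1, letting $y^0_{(j,1)}$ run through each $y_m$ infinitely often and taking the other targets zero. If $\alpha<2/5$, then $\kappa<0$, so the bound in (3.10) tends to zero along the indices $(j,1)$. ∎

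## 4. Regional boundary controllability with optimal energy growth

We first approximate $T_g$ by operators of low rank. The choice of zeros below follows the idea of Newman [20] and Ganelius [21] in rational approximation.

**Lemma 4.1.** Let $2/5<\alpha\le1$, $g\in Z^p$ and $0<\sigma'<\sigma$. For every large $k$ there is a linear map $R_k:\mathcal U\to L^2(\Gamma)$ with
$$\operatorname{rank}(T_g-R_k)<k,\qquad\|R_ku\|_{L^2(\Gamma)}\le e^{-\sigma'\sqrt k/2}\|u\|_{L^2}.$$

**Proof.** Choose $\nu\in(\frac1{2\alpha}-1,\frac14)$, $s\in(\frac12,1)$, $\theta'\in(0,\theta)$ and $\epsilon\in(0,1)$ such that
$$\kappa'=\frac{1-s}2-\nu>0,\qquad2(1-\epsilon)^2\sqrt{2\pi\theta'\kappa'/p}>\sigma'.$$
This is possible because $\kappa'\to\kappa$ as $\nu$ and $s$ approach their lower limits.

Let $f_v^\circ=f_v$ if $\nu\le0$, and $f_v^\circ=f_v-f_v(0)$ if $\nu>0$. In the sector $|\arg z|\le\theta'$, Lemma 2.1(1) gives $|E(z)|\le C|z|^\nu$ in the first case and $|E(z)-E(0)|\le C|z|^\nu$ in the second. Since $t^{\alpha-1+\alpha\nu}\in L^2(0,b)$, the entire function $F_v(w)=e^{-\nu w}f_v^\circ(e^w)$ satisfies
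$$|F_v(w)|\le C\|v\|_{L^2}\quad\text{on }\Sigma=\{|\operatorname{Im}w|\le\theta'\}.\tag{4.1}$$

Put $\Xi(x)=-\log|\tanh(\pi x/(4\theta'))|$. This function is positive, even and decreasing on $(0,\infty)$. Its integral over $\mathbf R$ is $\pi\theta'$, because $\int_0^\infty-\log\tanh x\,dx=\pi^2/8$. For small $h$ and large $\rho$ we therefore have
$$h\sum_{i\in\mathbf Z:\,|ih-x|\le\rho}\Xi(x-ih)\ge2\int_h^\rho\Xi\ge(1-\epsilon)\pi\theta'\qquad(x\in\mathbf R).$$
Let $e^{x_0}$ be the least positive eigenvalue of $L$. For large $Y$ define the finite product
$$\mathcal B(w)=\prod_{ih\ge x_0-\rho}\Big(\tanh\frac{\pi(w-ih)}{4\theta'}\Big)^{n_i},\qquad n_i=\Big\lceil\frac{h\,(Y-\kappa'ih)_+}{\pi\theta'}\Big\rceil.$$
It is holomorphic on $\Sigma$ and has modulus one on $\partial\Sigma$. It has $\sum n_i=Y^2/(2\pi\theta'\kappa')+O(Y)$ zeros in $\Sigma$, counted with multiplicity. For $x\ge x_0$ we have $-\log|\mathcal B(x)|\ge(1-\epsilon)(Y-\kappa'x-\kappa'\rho)_+$, and hence
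$$\sup_{x\ge x_0}e^{-\kappa'x}|\mathcal B(x)|\le Ce^{-(1-\epsilon)Y}.\tag{4.2}$$

For real $x$ set
$$\mathcal RF_v(x)=\frac{\mathcal B(x)}{2\pi\mathrm i}\int_{\partial\Sigma}\frac{F_v(w)\,e^{-(w-x)^2}}{\mathcal B(w)\,(w-x)}\,dw.$$
This is real by symmetry, and $|\mathcal RF_v(x)|\le C|\mathcal B(x)|\|v\|_{L^2}$ by (4.1). If $F_v/\mathcal B$ is holomorphic on $\Sigma$, Cauchy's formula gives $\mathcal RF_v=F_v$ on $\mathbf R$.

With $P_\lambda$ the eigenprojections of $L$, define
$$Ru=p_\Gamma\gamma\sum_{i=1}^p\sum_{\lambda>0}\lambda^\nu\,(\mathcal RF_{v_i})(\log\lambda)\,P_\lambda g_i.$$
We have $\lambda^\nu(1+\lambda)^{(s-1)/2}\le\lambda^{-\kappa'}$. So (2.1) and (4.2) give $\|Ru\|_{L^2(\Gamma)}\le Ce^{-(1-\epsilon)Y}\|u\|_{L^2}$.

Moreover, $Ru=T_gu$ whenever, for each $i$, $f_{v_i}(0)=0$ and $F_{v_i}$ vanishes at the zeros of $\mathcal B$ with their multiplicities. These are $pY^2/(2\pi\theta'\kappa')+O(Y)$ real linear conditions, and their number bounds the rank of $T_g-R$. The choice $Y=(1-\epsilon)\sqrt{2\pi\theta'\kappa'k/p}$ proves the lemma. ∎

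**Theorem 4.1.** In the setting of Section 2.1, let $(e_m)$ be a mode system, let $p\ge1$, and let $\sigma$ be given by (2.4).

1. If $2/5<\alpha\le1$, every suite $g\in Z^p$ satisfies
$$\liminf_{k\to\infty}\frac{\log\mathcal J_k(g)}{\sqrt k}\ge\sigma.$$
2. If $2/5\le\alpha\le1$, there is a suite $g^*\in Z^p$, supported in $D$, such that $\mathcal J_k(g^*)<\infty$ for all $k$ and
$$\limsup_{k\to\infty}\frac{\log\mathcal J_k(g^*)}{\sqrt k}\le\sigma.$$
In particular, $\mathcal J_k(g^*)=\exp((\sigma+o(1))\sqrt k)$ when $\alpha>2/5$.
3. If $0<\alpha<2/5$, there is a single actuator $g\in Z$, supported in $D$, with $\mathcal J_k(g)=0$ for all $k$.

**Proof.** (1) Take $\sigma'<\sigma$ and $R_k$ from Lemma 4.1. Some unit vector $y\in\operatorname{span}(e_1,\dots,e_k)$ is orthogonal to the range of $T_g-R_k$. If $T_gu=y$, then
$$1=(R_ku,y)_{L^2(\Gamma)}\le e^{-\sigma'\sqrt k/2}\|u\|_{L^2}.$$
Hence $\mathcal J_k(g)\ge e^{\sigma'\sqrt k}$ for large $k$.

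(2) Here $\kappa\ge0$. Put $Y_N=4j^{7/2}+\kappa w_j+\theta\omega_N$, so that the bound in (3.10) is $Ce^{Y_N}$. We shall list the principal indices as $N(1),N(2),\dots$ in order of nondecreasing $Y_N$, and assign the modes in that order.

First we choose the numbers $C_k^0$. We have $Y_N\le Cj^5$, so $Y_{N'}\le Y_N$ forces $j'\le Cj^{10/7}$. Each level $j'$ has at most $(j')^8$ indices. Thus, whatever $j_0$ and $(K_j)$ are, the position of $N=(j,l)$ in the list is at most $C_*j^{13}$, with $C_*$ absolute. By Definition 2.2,
$$C_k^0=\sup_{j\ge1}\ \Theta_j^{-1}\max_{m\le pC_*j^{13}}|\tilde e_m|_k<\infty.$$
Take $j_0$ and $(K_j)$ from Theorem 3.1 for these numbers.

For each $r=1,\dots,p$, apply that theorem to the targets $y^0_{N(i)}=\tilde e_{p(i-1)+r}$, and call the resulting actuator $g_r^*$. Using one input at a time, we obtain
$$J_{g^*}(e_m)\le C\exp\big(2Y_{N(\lceil m/p\rceil)}\big).\tag{4.3}$$

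Next we count indices. Fix $\kappa'>\kappa$ and an integer $K\ge1$. For large $j$, every index with $l\le Kj^7$ is principal and satisfies $Y_N\le\kappa'w_j+\theta\pi l/\ell_j$. So the number of principal indices with $Y_N\le Y$ is at least
$$\sum_j\min\Big\{Kj^7,\Big\lfloor\frac{\ell_j(Y-\kappa'w_j)_+}{\pi\theta}\Big\rfloor\Big\}-O(1).$$
We have $j^7\sim\ell_jw_j/4$ and $\ell_j\sim w_{j+1}-w_j=o(w_j)$. As $Y\to\infty$, this Riemann sum is therefore asymptotic to
$$\int_0^{Y/\kappa'}\min\Big\{\frac{Kw}4,\frac{Y-\kappa'w}{\pi\theta}\Big\}dw=\frac{Y^2}{2\kappa'(\pi\theta+4\kappa'/K)}.$$
Letting $K\to\infty$ and $\kappa'\downarrow\kappa$ gives
$$\limsup_{i\to\infty}Y_{N(i)}/\sqrt i\le\sqrt{2\pi\theta\kappa}.$$
By (4.3) and (2.4),
$$J_{g^*}(e_m)\le\exp\big((\sigma+o(1))\sqrt m\big).\tag{4.4}$$
Superposition and the Cauchy–Schwarz inequality give $\mathcal J_k(g^*)\le\sum_{m\le k}J_{g^*}(e_m)$, which proves (2).

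(3) Apply Corollary 3.1 to $(\tilde e_m)$. ∎

**Remark 4.1.** Multiplying $g$ by $c\ne0$ divides every energy by $c^2$. Theorem 4.1 is therefore unchanged under the normalization $\sum_i\|g_i\|_Z^2=1$. In case (3), each nonzero target in the span of the modes is reachable, but (2.3) has no minimizer for it.

## 5. Exact and approximate regional boundary target control

### 5.1. Solvability of the minimum energy problem

For a mode system and $\tau>0$, consider the Hilbert space
$$\mathcal G_\tau=\Big\{y=\sum_my_me_m:\ \|y\|_{\mathcal G_\tau}^2=\sum_me^{\tau\sqrt m}y_m^2<\infty\Big\}.$$
By Definition 2.2, its elements are restrictions of smooth functions on $\partial\Omega$.

**Theorem 5.1.** Let $1/2<\alpha\le1$.

1. Let $g^*$ be the suite of Theorem 4.1(2), and regard $T=T_{g^*}$ as an operator into $L^2(\Gamma)$. For every $\tau>\sigma$ and $y\in\mathcal G_\tau$, problem (2.3) has a unique solution $u^*$, and
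$$u^*=\lim_{\epsilon\downarrow0}T^*(TT^*+\epsilon)^{-1}y,\qquad J(u^*)\le C_\tau\|y\|_{\mathcal G_\tau}^2.$$
2. If $0<\tau<\sigma$, then for every $g\in Z^p$ some target in $\mathcal G_\tau$ is not reachable.

**Proof.** Since $\alpha>1/2$, each $T_g$ is bounded on $\mathcal U=L^2(0,b;\mathbf R^p)$.

(1) Fix $\sigma'\in(\sigma,\tau)$. By (4.4) there are controls $u^{(m)}$ with $Tu^{(m)}=e_m$ and $\|u^{(m)}\|^2\le Ce^{\sigma'\sqrt m}$. The series $u=\sum y_mu^{(m)}$ converges, with $Tu=y$ and $\|u\|\le C\|y\|_{\mathcal G_\tau}$. The unique minimizer is the projection of $u$ onto $(\operatorname{Ker}T)^\perp$. By the spectral theorem, this projection is the limit of $(T^*T+\epsilon)^{-1}T^*Tu=T^*(TT^*+\epsilon)^{-1}y$.

(2) Suppose that $\mathcal G_\tau\subset\operatorname{Im}T_g$. The map sending $y\in\mathcal G_\tau$ to its preimage in $(\operatorname{Ker}T_g)^\perp$ has closed graph, so it is bounded. Then $\mathcal J_k(g)\le Ce^{\tau\sqrt k}$, contrary to Theorem 4.1(1). ∎

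**Remark 5.1.** Let $\alpha>1/2$. Strategic actuators exist by Corollary 3.1, and by Theorem 5.1(2) none reaches all of $H^{1/2}(\Gamma)$. Thus the conclusion of [3, Theorem 4.1] cannot hold for all targets in this setting. Theorem 5.1 gives a replacement whose threshold is optimal on the scale $\mathcal G_\tau$.

### 5.2. The cost of approximate control

Assume that $\Gamma=\partial\Omega$ or that $\Gamma$ has smooth boundary. Let $(e_m)$ be its Neumann eigenbasis, with eigenvalues $\mu_1\le\mu_2\le\cdots$. Put
$$[y]_s^2=\sum_m(1+\mu_m)^s(y,e_m)_{L^2(\Gamma)}^2,$$
so that $[\cdot]_{1/2}$ is an equivalent norm on $H^{1/2}(\Gamma)$. For $s>0$ define
$$\mathcal C_g(\varepsilon)=\sup_{[y]_{s+1/2}\le1}\ \inf\{J(u):u\in\mathcal U,\ [T_gu-y]_{1/2}\le\varepsilon\}.$$
Let $c_\Gamma=(2\pi)^{1-n}|\mathbf B^{n-1}|\,|\Gamma|$, where $\mathbf B^{n-1}$ is the unit ball of $\mathbf R^{n-1}$.

**Theorem 5.2.** Under these assumptions, let $2/5<\alpha\le1$. Every $g\in Z^p$ satisfies
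$$\liminf_{\varepsilon\downarrow0}\ \varepsilon^{\frac{n-1}{2s}}\log\mathcal C_g(\varepsilon)\ge\sigma\sqrt{c_\Gamma}.$$
For the suite $g^*$ of Theorem 4.1(2), the limit exists and equals $\sigma\sqrt{c_\Gamma}$, for every $s>0$.

**Proof.** By Weyl's law,
$$k(\varepsilon):=\#\{m:(1+\mu_m)^{-s/2}>\varepsilon\}\sim c_\Gamma\,\varepsilon^{-(n-1)/s}.$$
Let $\Pi_k$ be the projection onto the first $k$ modes. If $[y]_{s+1/2}\le1$, then $[y-\Pi_{k(\varepsilon)}y]_{1/2}\le\varepsilon$ and $\|\Pi_{k(\varepsilon)}y\|_{L^2}\le1$. Hence $\mathcal C_{g^*}(\varepsilon)\le\mathcal J_{k(\varepsilon)}(g^*)$, which gives the upper bound.

For the lower bound fix $\delta>0$ and $\sigma'<\sigma$. Let $k=k((1+\delta)\varepsilon)$ and take $R_k$ from Lemma 4.1. Choose $y$ in the range of $\Pi_k$, with $[y]_{s+1/2}=1$, orthogonal to the range of $\Pi_k(T_g-R_k)$ in the inner product of $[\cdot]_{1/2}$. Then $[y]_{1/2}\ge(1+\delta)\varepsilon$.

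Suppose $[T_gu-y]_{1/2}\le\varepsilon$. Taking the inner product of $\Pi_kT_gu-y$ with $y/[y]_{1/2}$ yields
$$\delta\varepsilon\le[\Pi_kR_ku]_{1/2}\le(1+\mu_k)^{1/4}\|R_ku\|_{L^2(\Gamma)}\le\varepsilon^{-1/(2s)}e^{-\sigma'\sqrt k/2}\|u\|_{L^2}.$$
So $\log\mathcal C_g(\varepsilon)\ge\sigma'\sqrt k-O(|\log\varepsilon|)$. Let $\varepsilon\to0$, and then $\delta\to0$ and $\sigma'\to\sigma$. ∎

### 5.3. Dependence on the fractional order

The simulations in [3] suggest that fractional orders can perform better than $\alpha=1$. Theorem 4.1 settles this comparison for the optimal energy exponent. We have
$$\frac{p\,\sigma^2}{\pi^2}=3+\frac{(1-\alpha)(5\alpha-4)}{\alpha}.$$
The exponent is thus smaller than that of the heat equation for $2/5\le\alpha<4/5$, equal to it at $\alpha=4/5$, and larger for $4/5<\alpha<1$. It is largest at $\alpha=2/\sqrt5$. Rounded values for one actuator are as follows.

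| $\alpha$ | $0.4$ | $0.5$ | $0.6$ | $0.8$ | $2/\sqrt5$ | $1$ |
|---|---|---|---|---|---|---|
| $\sigma$ | $0$ | $3.848$ | $4.799$ | $5.441$ | $5.492$ | $5.441$ |

## 6. Conclusions

For smooth Neumann problems with $p$ actuators in $H^1$ and $\alpha>2/5$, we have determined the leading term of the logarithm of the optimal regional boundary control energy, and constructed actuators that attain it. Below the order $2/5$, one actuator reduces the infimum of the energy to zero on a dense space of targets.

The construction is asymptotic and uses profiles that extend to the boundary. We have not treated pointwise actuators, actuators kept at a positive distance from $\Gamma$, the endpoint $\tau=\sigma$ in Theorem 5.1, or the exact growth at $\alpha=2/5$.
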